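# The Price of Learning Virality: Minimax Rates for Online Content Promotion under Bass Diffusion

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A platform must promote new content before it knows how strongly that content will spread. Lin et al. (2024) optimized promotion under their promotion Bass diffusion model (P-BDM) with parameters estimated in advance, and left the online version open. We study it for $n\ge2$ pieces that are released together, share $C$ impressions, and diffuse stochastically in continuous time in a market of known size. Promotion coefficients are unknown but at least $\underline p$. Diffusion multiplies expected adoptions by at most $e^H$, where $H\ge1$.

**Methodology:** The benchmark is the best adaptive policy that knows every parameter. Our policy releases the budget in stages, each chosen by convex programming to be both nearly optimal and informative.

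**Results:** Suppose any piece may be promoted. Up to constants and one logarithmic factor, a budget of $nH^2/(\underline p\,\varepsilon^3)$ is necessary and sufficient to guarantee a $1-\varepsilon$ fraction of the benchmark over all market sizes, for small $\varepsilon$. If each piece also has an unknown exponential decay rate, with bounded total decay, the threshold is $nH^4/(\underline p\,\varepsilon^5)$. Both are cases of a general law with exponents $2k+2$ and $2k+3$. Testing once and then committing cannot attain these rates.

**Managerial Implications:** Outcomes are exponential in $H$, but the cost of learning is polynomial. The binding constraint is time: evidence of diffusion accumulates only while the unspent budget loses value.

## 1. Introduction

A promoted video attracts clicks from the users who are shown it, and then from the users with whom they share it. Lin et al. (2024) modeled both channels and optimized promotion accordingly. In their data, the promotion and diffusion coefficients are negatively correlated across video categories. Click-through rates are therefore a poor guide to what will spread.

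Learning a diffusion coefficient differs from learning a click-through rate in three ways. (i) *Sensitivity*: reach is exponential in the coefficient, so small errors are amplified. (ii) *Irreversibility*: evidence comes from adopters, and impressions spent to obtain them cannot be moved elsewhere. (iii) *Urgency*: evidence takes time to arrive, and an impression that is held back has less time to spread. Two heuristic calculations show how these features interact. Time is scaled so that diffusion rates are at most one and the horizon is $H$.

**Example 1 (Unknown virality).** Two videos whose final reach differs by a factor $e^\varepsilon$ have diffusion rates that differ by $\varepsilon/H$. With $s$ adopters each, telling them apart takes time of order $H^2/(s\varepsilon^2)$. Waiting that long forfeits a comparable fraction of the final reach. To keep the loss below $\varepsilon$, the platform needs $s\approx H^2/\varepsilon^3$.

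**Example 2 (Unknown timeliness).** Now let the videos start at the same rate, with one fading slightly faster. At time $t$ their rates differ by about $\varepsilon t/H^2$. Telling them apart by time $\varepsilon$ takes $s\approx H^4/\varepsilon^5$.

These calculations suggest lower bounds. Attaining them appears to require spending a constant share of the budget on learning while losing only an $\varepsilon$ share of the reward. We therefore ask:

> *How large a budget does a platform need to do almost as well as if it knew in advance which content will spread?*

### 1.1. Contribution and Organization

All results concern the continuous-time stochastic P-BDM of Section 3, with one cohort of content, a known market size, and instantaneous impressions.

- **The minimax rate.** A *forecast order* $k$ measures how difficult it is to extrapolate diffusion from its beginning. Unknown constant coefficients have $k=0$. Unknown exponential decay, bounded over the horizon, has $k=1$. Let
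$$B=\frac{\underline p\,C}{nH^{2k+2}}.\tag{1}$$
For $n\ge2$, $B\ge1$, and no limit on the number of promoted pieces, the smallest worst-case relative loss is $B^{-1/(2k+3)}$, up to constants and a logarithm (Theorems 1 and 2).

- **A policy that attains it.** The policy acts at $O(\log(1/\varepsilon))$ instants and respects the budget on every sample path. Its guarantee holds for every market size, including markets that saturate.

- **A separation from estimating first.** A policy that tests once and then fixes the allocation has worst-case loss at least of order $B^{-1/(2k+4)}$ for $B\ge1$ (Proposition 2).

- **The useful size of a candidate set.** Let $K^*=\underline pC/H^{2k+2}$. If at most $K$ pieces may be promoted, the best guarantee is $\min\{K,K^*\}/n$ up to logarithmic factors (Theorem 3). This requires $K^*$ to be at least of order $\log n$, and $H$ to be at least of order $1+\log(n/\min\{K,K^*\})$.

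Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the policy, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

Optimal promotion under the model of Bass (1969) goes back to Horsky and Simon (1983). Lin et al. (2024) introduced the P-BDM and the problem of selecting and promoting content under a shared budget. They also observed that a platform can distinguish direct from indirect adopters, and we rely on that observation. Fibich and Golan (2025) study promotion on networks, Wang et al. (2026) study traffic allocation among creators, and Rizoiu and Xie (2017) study promotion schedules for self-exciting popularity. These works optimize with given or previously fitted parameters.

The closest learning result is that of Agrawal et al. (2021). They price one product under an unknown stochastic Bass model and obtain $\tilde O(m^{2/3})$ regret in the market size $m$, with a matching lower bound for a restricted class of algorithms. See also Zhang et al. (2022). Like Agrawal et al., we use a deterministic upper bound on the stochastic optimum and act on lower confidence bounds. In our problem many pieces compete for a budget, which can be arbitrarily small relative to the market, and the dependence on the horizon is tight. Baek et al. (2021) show that market size is hard to estimate early and that the imitation coefficient is comparatively easy. We take market size as known and determine the cost of learning diffusion *in time to act on it*.

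Without diffusion or saturation, the problem is a multi-armed bandit, for which an average loss of $\varepsilon$ takes about $n/\varepsilon^2$ pulls (Auer et al. 2002). Jia et al. (2023) treat bandits with short-lived content. Budgeted online influence maximization learns across repeated campaigns (Perrault et al. 2020), whereas each of our pieces is released once. Ekström et al. (2024) study a single Bayesian project in which irreversible investment speeds up learning, a mechanism also present here.

Several of our tools are classical. We adapt experimental design over nearly optimal decisions from Kiefer and Wolfowitz (1960) and Dudík et al. (2011). We estimate diffusion with the Nelson–Aalen estimator (Aalen 1978). The lower bounds hide one good alternative among many, as in Auer et al. (2002).

## 3. The Stochastic P-BDM with Unknown Parameters

### 3.1. Dynamics and Objective

There are $n$ pieces, $m$ users, and an integer budget $C\ge1$. Time runs over $[0,H]$, with $H\ge1$. Piece $v$ has a promotion coefficient $p_v\in[\underline p,1]$, where $\underline p>0$, and a *diffusion profile* $q_v:[0,H]\to[0,1]$ from a known class $\mathcal Q$ of continuous functions. Its adopter count $A_v(t)$ starts at zero and grows in two ways.

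- *Direct adoption.* At any time, the platform may spend one impression to show $v$ to a non-adopter, who adopts independently with probability $p_v$. Several impressions may be made in succession at one instant.
- *Indirect adoption.* The count increases by one at rate
$$q_v(t)\,Y(A_v(t-)),\qquad Y(a)=a(m-a)/m.\tag{2}$$

This is the continuous-time stochastic counterpart of the P-BDM. The cap of one impression per non-adopter per period disappears as periods shrink.

The platform knows $n,m,C,H,\underline p$, and $\mathcal Q$. It observes each adoption and its type. A policy $\pi$ is nonanticipating, may be randomized, and uses at most $C$ impressions. Its reward is $R(\pi)=\mathbb E\sum_vA_v(H)$, which includes impressions made at time $H$.

Let $\mathrm{OPT}$ be the supremum of the reward over policies that also know every $(p_v,q_v)$. Define
$$\rho(\pi)=\inf_{m,\,(p_v,q_v)_v}\frac{R(\pi)}{\mathrm{OPT}},\qquad \rho^*=\sup_\pi\rho(\pi),$$
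where $\pi$ may depend on $m$. We add a cardinality constraint in Section 5.2.

### 3.2. Forecast Order

**DEFINITION 1.** The class $\mathcal Q$ has *forecast order* $k\in\{0,1,\dots\}$ if both of the following hold.

**(F)** There is $\kappa\ge1$ such that, for all $q,q'\in\mathcal Q$ and all $[t_0,t_0+d]\subseteq[0,H]$,
$$\Big|\int_0^H(q-q')\Big|\le\kappa\Big(\frac Hd\Big)^{k+1}\max_{t\in[t_0,t_0+d]}\Big|\int_{t_0}^t(q-q')\Big|.$$

**(L)** The class contains the constant $1$ and, for each $u\in(0,1/2]$, a profile $q^u$ with
$$\tfrac u2(t/H)^k\le1-q^u(t)\le u(t/H)^k\quad\text{for all }t\in[0,H].$$

Condition (F) limits the error of extrapolation, and our performance guarantees use only (F). Condition (L) supplies profiles that separate slowly, and our impossibility results use only (L).

**PROPOSITION 1 (Examples).**

*(i) Constant profiles have order $0$, with $\kappa=1$.*

*(ii) For $b\ge1/2$, the profiles $qe^{-\beta t}$ with $q\in[0,1]$ and $\beta\in[0,b/H]$ have order $1$, with $\kappa=42e^{2b}$.*

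*(iii) Polynomials of degree at most $k$ with values in $[0,1]$ have order $k$, with $\kappa=2\cdot4^{k+1}$.*

Lin et al. model timeliness by a factor $\gamma^t$. If $\gamma$ is common and known, measuring time by $\int\gamma^t\,dt$ gives case (i). If each piece has its own unknown factor, with bounded total decay, we obtain case (ii).

## 4. Promoting While Learning

### 4.1. A Concave Planning Problem

To *seed* $s$ users is to promote a piece until $\lceil s\rceil$ more users adopt it directly or no non-adopter remains. A *plan* $z=(x_v,y_v)_v\ge0$ assigns $x_v$ seeds to the launch of piece $v$ and $y_v$ seeds to the deadline. For a scalar $Q\ge0$, define
$$\Phi(x;Q)=\frac{me^Qx}{m+(e^Q-1)x},\qquad f(x,y;Q)=\min\{m,\Phi(x;Q)+y\}.$$
Let $Q_v=\int_0^Hq_v$ and $\boldsymbol Q=(Q_v)_v$. The value of a plan is $F(z;\boldsymbol Q)=\sum_vf(x_v,y_v;Q_v)$.

**LEMMA 1 (Compensation).**

*(i) The function $f$ is concave in $(x,y)$, nondecreasing in $x$, $y$, and $Q$, and zero at $x=y=0$.*

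*(ii) For $w\ge0$, $f(e^wx,y;Q)\ge f(x,y;Q+w)$.*

*(iii) For $x\ge m/2$, $f(m/2,\,y+x-m/2;\,Q)\ge f(x,y;Q)$.*

Part (ii) says that an error $w$ in $Q_v$ can be offset by $e^w$ times as many launch seeds. We can therefore account for errors in units of budget, which removes the market size from the analysis.

**LEMMA 2 (Benchmark).** *For every policy $\pi$, informed or not, there is a plan with $x_v\le m/2$ for all $v$, $\sum_v(x_v+y_v)/p_v\le C$, and $F(z;\boldsymbol Q)=R(\pi)$.*

**LEMMA 3 (Implementation).** *Let $N\ge2$ be an integer and $x\ge0$. Suppose $A_v(t_0)\ge N+x$, and the only later promotion of $v$ is to seed $y$ users at time $H$. Conditional on the history at $t_0$,*
$$\mathbb EA_v(H)\ge\big(1-t_0-N/m-6/\sqrt N\big)f(x,y;Q_v).$$

### 4.2. The Staged Promotion Policy

Fix $\varepsilon=2^{-J}\le1/(24(k+1))$, with $J$ an integer, and set
$$\ell=\log\frac n{\varepsilon^2},\qquad M=\frac{2^{12}\kappa^2\ell H^{2k+2}}{\varepsilon^{2k+3}},\qquad N=\lceil\varepsilon M\rceil.$$
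Stage $j=0,\dots,J$ has tolerance $\delta_j=2^{-j}$. For $j<J$, its duration and budget share are
$$d_j=\varepsilon(\varepsilon/\delta_j)^{1/(2k+2)},\qquad\varphi_j=d_j/\delta_j.$$
Since $\varphi_j\le2^{j-J}$, the last share $\varphi_J=1-\sum_{j<J}\varphi_j$ is positive. Stage $j$ begins at $t_j=\sum_{i<j}d_i$.

**Algorithm 1: Staged Promotion.** Promotion stops if the budget runs out.

1. If $m\le M$, seed all users for every piece and stop. Otherwise, seed $N$ users for each piece at time $0$. Let $\hat c_v$ be the number of impressions used for $v$, divided by $N$. Set $\boldsymbol Q^0=0$, $\hat C=(1-4\varepsilon)C$, and
$$\mathcal X=\Big\{z\ge0:\ \sum_v\hat c_v(x_v+y_v)\le\hat C,\ \ x_v\le m/2\text{ for all }v\Big\}.$$

2. For $j=0,\dots,J$, do the following at time $t_j$.

   (a) *Plan.* Let $\mathcal X_j=\{z\in\mathcal X:F(z;\boldsymbol Q^j)\ge(1-\delta_j)\max_{\mathcal X}F(\cdot;\boldsymbol Q^j)\}$. Choose
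   $$z^j\in\arg\max_{z\in\mathcal X_j}\ \sum_v\log(N+\varphi_jx_v).\tag{3}$$

   (b) *Invest.* Seed $\varphi_jx_v^j$ users for each $v$. Write $S_v^j=N+\varphi_jx_v^j$.

   (c) *Learn, if $j<J$.* Let $\hat Q_v^j(t)$ be the sum of $1/Y(A_v(s-))$ over indirect adoption times $s\in(t_j,t]$. Consider the profiles $q\in\mathcal Q$ satisfying
   $$\sup_{t\in[t_j,t_{j+1}]}\Big|\hat Q_v^j(t)-\int_{t_j}^tq\Big|\le4\sqrt{\ell d_j/S_v^j}.\tag{4}$$
   Let $Q_v^{j+1}$ be the infimum of $\int_0^Hq$ over these profiles, or zero if there are none.

3. At time $H$, seed $\sum_j\varphi_jy_v^j$ users for each $v$.

Step 2(a) consists of two convex programs in $2n$ variables.

### 4.3. Performance Guarantee

**THEOREM 1 (Sufficient Budget).** *Assume (F). If $\underline pC\ge2nM$, then for every market size and all admissible parameters, Algorithm 1 earns at least*
$$\big(1-20(k+1)\varepsilon\big)\,\mathrm{OPT}.$$

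The proof rests on two observations. First, each stage buys a fraction of a plan that is nearly optimal even under pessimistic estimates. By concavity, stage $j$ loses only a fraction $O(\varphi_j\delta_j)=O(d_j)$ of the optimum, whatever later stages decide. This is why a constant share of the budget can be used for learning.

Second, the objective (3) ensures that $\sum_v\varphi_jx_v/S_v^j\le n$ for every plan in $\mathcal X_j$. One such plan launches at least half as many seeds on every piece as the unknown optimal plan. The pieces that matter thus receive enough adopters to halve the tolerance at the next stage.

## 5. The Limits of Learning

### 5.1. The Minimax Rate

Recall $B$ from (1).

**THEOREM 2 (Necessary Budget).** *Assume (L) and $n\ge2$. Then*
$$1-\rho^*\ge\frac{\min\{1/2,\ (16B)^{-1/(2k+3)}\}}{16(k+1)}.$$
*This holds even if the promotion coefficients are known.*

**COROLLARY 1 (Price of Learning).** *Suppose $\mathcal Q$ has forecast order $k$, $n\ge2$, and $B\ge1$. There are constants $c_1,c_2>0$, depending only on $k$ and $\kappa$, such that*
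$$c_1B^{-1/(2k+3)}\le1-\rho^*\le c_2\Big(\frac{\log(2nB)}B\Big)^{1/(2k+3)}.$$

Table 1 restates the result for the examples of Proposition 1.

**Table 1. Order of $\underline pC/n$ needed for a small worst-case loss $\varepsilon$, up to a logarithm**

| Unknown for each piece | Order |
|---|---|
| Promotion and diffusion coefficients | $H^2/\varepsilon^3$ |
| Both coefficients and a decay rate in $[0,b/H]$, with $b$ fixed | $H^4/\varepsilon^5$ |
| Promotion coefficient and a polynomial profile of degree $k$ | $H^{2k+2}/\varepsilon^{2k+3}$ |

Call a policy *test-then-commit* if it promotes at time $0$, waits until a deterministic time $t_1$, and then irrevocably divides the remaining budget among the pieces. It may still time those impressions adaptively.

**PROPOSITION 2 (One Test Is Not Enough).** *Assume (L) and $n\ge2$. Every test-then-commit policy satisfies*
$$1-\rho(\pi)\ge\frac{\min\{1/2,\ (16B)^{-1/(2k+4)}\}}{16(k+1)}.$$

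### 5.2. Candidate Generation

A large corpus may have $B\ll1$. The platform could then seed every piece lightly and let diffusion produce observations for free. The next theorem shows that, in the worst case, the wait costs about as much as those observations are worth.

For $1\le K\le n$, let $\rho^*(K)$ be the best guarantee among policies that promote at most $K$ distinct pieces. Recall that $K^*=\underline pC/H^{2k+2}$.

**THEOREM 3 (Useful Candidate Set).**

*(i) Assume (F). There is $c>0$, depending only on $k$ and $\kappa$, such that whenever $cK^*\ge\log(2n)$,*
$$\rho^*(K)\ge\frac{\min\{K,\ cK^*/\log(2n)\}}{4n}.$$

*(ii) Assume (L). For every $\Lambda$ with $1\le\Lambda\le H/(4k+4)$,*
$$\rho^*(K)\le\frac{\min\{K,\ 4+1024(k+1)^2\Lambda^{2k+4}K^*\}}n+3e^{-\Lambda}.$$

*Both bounds remain true if the benchmark is also limited to $K$ pieces.*

Suppose part (i) applies and $\Lambda=\max\{1,\log(n/\min\{K,K^*\})\}$ is admissible in part (ii). Then the bounds agree up to logarithmic factors. In this range, enlarging the candidate set improves the guarantee proportionally until its size is about $K^*$, and by at most logarithmic factors thereafter.

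## 6. Conclusion

For one cohort in the continuous-time stochastic P-BDM, we have determined the minimax cost of learning while promoting, up to a logarithm. That cost is polynomial in the horizon, and its exponents are set by how well early diffusion predicts later diffusion.

Our constants are not optimized, and the lower bounds concern worst cases in large markets. Open questions include removing the logarithm, sharing information across pieces through content features, and allowing cohorts that arrive over time to share one budget.

## Appendix A: Proofs and Supplements

We use two published concentration inequalities.

*Martingales* (Freedman 1975; Dzhaparidze and van Zanten 2001). If a martingale $X$ starts at zero, has jumps of absolute size at most $h$, and has predictable quadratic variation at most $\sigma^2$, then
$$\mathbb P\Big(\sup_tX_t\ge r\Big)\le\exp\Big(-\frac{r^2}{2\sigma^2+2hr/3}\Big).\tag{5}$$

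*Geometric sums* (a consequence of Janson 2018, Theorems 2.1 and 3.1). If $G(i)$ is the number of Bernoulli$(p)$ trials needed for $i$ successes and $0<\varepsilon\le1/2$, then
$$\mathbb P\big(|pG(i)-i|>\varepsilon i\big)\le2e^{-\varepsilon^2i/4}.\tag{6}$$

We write $\operatorname{logit}a=\log(a/(1-a))$. For $0<x<m$, we have $\operatorname{logit}(\Phi(x;Q)/m)=\operatorname{logit}(x/m)+Q$.

### A.1. Proofs for Section 3

**Proof of Proposition 1.** For (L), take $q^u(t)=1-u(t/H)^k$ in cases (i) and (iii), and $q^u(t)=e^{-ut/H}$ in case (ii). For (F), let $h$ be the difference of two profiles, and let $r$ be the maximum on the right side of (F). Case (i) is immediate.

In case (ii), write $h(t)=qe^{-\beta t}-q'e^{-\beta't}$. By the mean value theorem, the first and last thirds of the interval each contain a point where $|h|\le6r/d$. At both points, the function $g(t)=e^{\beta t}h(t)=q-q'e^{(\beta-\beta')t}$ satisfies $|g|\le6e^br/d$. Hence $|g'|\le36e^br/d^2$ somewhere between them. Since $|g'|$ varies by a factor of at most $e^b$ on $[0,H]$, we have $|h|\le|g|\le42e^{2b}rH/d^2$ throughout. Integration gives (F).

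In case (iii), $P(t)=\int_{t_0}^th$ has degree at most $k+1$. By Chebyshev's extremal inequality, such a polynomial that is bounded by $r$ on $[-1,1]$ is bounded by $r(2|s|)^{k+1}$ at $|s|\ge1$. Rescaling gives $|P|\le r(4H/d)^{k+1}$ on $[0,H]$. Apply this to $P(H)-P(0)$. □

### A.2. Proofs for Section 4

#### A.2.1. The planning problem.

**Proof of Lemma 1.** The function $\Phi$ is concave and increasing in $x$ and vanishes at zero. It is nondecreasing in $Q$ for $x\le m$, while $f=m$ for $x\ge m$. This gives (i).

For (ii), $\Phi(e^wx;Q)$ and $\Phi(x;Q+w)$ have the same numerator, and $e^w(e^Q-1)\le e^{Q+w}-1$.

For (iii), when $x\ge m/2$ we have $\partial_x\Phi\le4e^Q/(1+e^Q)^2\le1$. □

**Proof of Lemma 2.** Fix a piece and omit its index. Let $c$ be its expected number of impressions. Put $a(t)=\mathbb EA(t)/m$, $\bar a=a(H)$, and $g(t)=q(t)\,\mathbb EY(A(t))/m$. Then
$$\bar a=\frac{pc}m+\int_0^Hg,\qquad a(t)-a(s)\ge\int_s^tg\quad(s\le t),\qquad 0\le g\le q\,a(1-a),$$
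where the last inequality is Jensen's. If $\bar a=0$ or $Q=0$, take $x=0$ and $y=m\bar a$.

Otherwise, push the measure $g(t)\,dt$ forward under the nondecreasing map $a$. By the second relation, the image has a density $h:[0,\bar a]\to[0,1]$. By the third,
$$\int_0^{\bar a}\frac{h(s)}{s(1-s)}\,ds\le Q.$$
The integral of $1/(s(1-s))$ diverges at zero. By continuity, there is therefore $\lambda>0$ such that the interval
$$[\alpha,\beta]=\{s\in[0,\bar a]:s(1-s)\ge\lambda\}$$
satisfies $\operatorname{logit}\beta-\operatorname{logit}\alpha=Q$. Necessarily $\alpha\le1/2$. On $(0,\bar a)$ we have
$$\big(\mathbb 1_{[\alpha,\beta]}(s)-h(s)\big)\Big(1-\frac\lambda{s(1-s)}\Big)\ge0.$$
Integrating gives $\int g=\int h\le\beta-\alpha$. Hence $pc/m\ge\alpha+\bar a-\beta$.

Take $x=m\alpha$ and $y=m(\bar a-\beta)$. Then $(x+y)/p\le c$, and $\Phi(x;Q)=m\beta$ gives $f(x,y;Q)=m\bar a$. Sum over the pieces. □

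**Proof of Lemma 3.** The case $x=0$ is immediate, so let $x>0$. Omit the index $v$. Let $a_0=A(t_0)$, and let $a_1$ be the count just before the final seeding.

On the clock $\int q\,dt$, the holding time in state $i$ is $E_i/Y(i)$, where the $E_i$ are independent standard exponential variables. Note that $1/Y(i)=1/i+1/(m-i)$. Define
$$\xi=\max_{a_0\le a<m-N}\Big|\sum_{i=a_0}^a\frac{E_i-1}{Y(i)}\Big|,$$
with $\xi=0$ if the range is empty. Since $\sum_{N\le i<m-N}Y(i)^{-2}\le6/N$, Doob's $L^2$ inequality gives $\mathbb E\xi\le5/\sqrt N$.

At least $Q-t_0$ units of clock time remain after $t_0$. If $a_1<m-N$, the process did not leave state $a_1$ in that time, so
$$Q-t_0\le\xi+\sum_{i=a_0}^{a_1}\frac1{Y(i)}\le\xi+\frac1N+\operatorname{logit}\frac{a_1}m-\operatorname{logit}\frac{a_0-1}m.$$
Because $a_0-1\ge x$, the odds of $a_1/m$ are at least $e^{-(t_0+\xi+1/N)}$ times the odds of $\Phi(x;Q)/m$. Multiplying odds by a factor at most one multiplies the corresponding fraction by at least that factor. Thus $a_1\ge(1-t_0-\xi-1/N)\Phi(x;Q)$.

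If instead $a_1\ge m-N$, then $a_1\ge(1-N/m)\Phi(x;Q)$. In both cases,
$$A(H)\ge\min\{m,a_1+y\}\ge(1-t_0-\xi-1/N-N/m)f(x,y;Q).$$
Take expectations. □

#### A.2.2. Proof of Theorem 1.

The definitions give $\varepsilon\le1/32$, $\varepsilon^3M\ge2^{12}\ell$, and $N+J+2\le2\varepsilon M$. For $j<J$,
$$\varepsilon^2\le d_j\le\varepsilon,\qquad\varphi_jd_j^{2k+1}=\frac{\varepsilon^{2k+3}}{\delta_j^2}.\tag{7}$$
Summing a geometric series gives
$$t_J\le\frac{\varepsilon}{2^{1/(2k+2)}-1}\le3(k+1)\varepsilon\le\frac18.$$

We analyze the algorithm without its budget cutoff. Step 2 shows that the cutoff has no effect on the good event defined in Step 1.

**Step 1: The good event.** Let $G_v(i)$ be the number of impressions needed for the first $i$ direct adoptions of $v$. We may generate these variables in advance, for all $i$, independently of diffusion. Let $\mathcal E$ be the event that, for every $v$:

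- (a) $|p_vG_v(i)-i|\le\varepsilon i$ for all $i\ge N$;
- (b) at most $m/8$ indirect adoptions occur by time $t_J$;
- (c) the true profile satisfies (4) for every $j<J$.

By (6), condition (a) fails for a given piece with probability at most $16\varepsilon^{-2}e^{-\varepsilon^2N/4}\le e^{-\ell}$.

If $m\le M$, then under (a), seeding everyone costs at most $(1+\varepsilon)nM/\underline p\le C$. The reward is at least $(1-\varepsilon^2)nm$, and the theorem follows. Assume from now on that $m>M$.

Indirect adoptions occur at rate at most $m/4$. Their number by time $t_J$ is therefore dominated by a Poisson variable of mean $m/32$. By the Chernoff bound, (b) fails for a given piece with probability at most $e^{-m/16}\le e^{-\ell}$.

Direct adoptions by time $t_J$ number at most $N+J+1+m/2\le5m/8$. Under (b), we thus have $A_v\le3m/4$ throughout $[0,t_J]$.

Condition on the history at $t_j$, and write $S=S_v^j$ and $d=d_j$. The process $\hat Q_v^j(t)-\int_{t_j}^tq_v$, stopped when $A_v$ exceeds $3m/4$, is a martingale. Until that time $Y(A_v)\ge S/4$. Its jumps are therefore at most $4/S$, and its predictable variation is at most $4d/S$.

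Let $r=4\sqrt{\ell d/S}$. Since $dS\ge\varepsilon^3M\ge2^{12}\ell$, we have $r\le3d$. By (5), the martingale leaves $[-r,r]$ with probability at most $2e^{-\ell}$. A union bound gives
$$\mathbb P(\mathcal E^c)\le n(2J+2)e^{-\ell}=(2J+2)\varepsilon^2\le\varepsilon.$$

Steps 2 and 3 take place on $\mathcal E$.

**Step 2: Budget and benchmark.** Let $\bar z=\sum_j\varphi_jz^j$, which lies in $\mathcal X$. By (a), $(1-\varepsilon)/p_v\le\hat c_v\le(1+\varepsilon)/p_v$.

Piece $v$ receives between $N$ and $N+J+2+\bar x_v+\bar y_v$ direct adopters. The total number of impressions is thus at most
$$(1+\varepsilon)\Big(\frac{2\varepsilon nM}{\underline p}+\frac{\hat C}{1-\varepsilon}\Big)\le(1+\varepsilon)(1-2\varepsilon)C\le C.$$

Let $z^*$ maximize $F(\cdot;\boldsymbol Q)$ over $\mathcal X$, with value $F^*$. Any plan from Lemma 2 belongs to $\mathcal X$ after multiplication by $(1-4\varepsilon)/(1+\varepsilon)$. By concavity,
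$$F^*\ge(1-5\varepsilon)\,\mathrm{OPT}.\tag{8}$$

**Step 3: Every stage buys a nearly optimal plan.** By (c), $0\le\boldsymbol Q^j\le\boldsymbol Q$ for every $j$. Hence $\max_{\mathcal X}F(\cdot;\boldsymbol Q^j)\le F^*$.

We show by induction that, for each $j\le J$, some $\tilde z\in\mathcal X$ satisfies
$$\tilde x_v\ge x_v^*/2\ \text{ for all }v,\qquad F(\tilde z;\boldsymbol Q^j)\ge(1-\delta_j)F^*.\tag{9}$$
For $j=0$, take $\tilde z=z^*$.

Suppose (9) holds for some $j<J$. Then $\tilde z\in\mathcal X_j$. This set is convex, so first-order optimality in (3) gives $\sum_v\varphi_j(\tilde x_v-x_v^j)/S_v^j\le0$. Since $\varphi_jx_v^j\le S_v^j$, it follows that
$$\sum_v\frac{\varphi_jx_v^*}{S_v^j}\le2n.\tag{10}$$

Put $w_v=Q_v-Q_v^{j+1}\ge0$. The integrals from $t_j$ of any two profiles satisfying (4) differ by at most twice the radius in (4). Condition (F), equation (7), and the definition of $M$ give
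$$w_v\le8\kappa\Big(\frac H{d_j}\Big)^{k+1}\sqrt{\frac{\ell d_j}{S_v^j}}=\frac{\delta_j}8\sqrt{\frac{\varphi_jM}{S_v^j}}.\tag{11}$$
Since $S_v^j\ge\varepsilon M$ and $\varphi_j\delta_j^2\le\varepsilon$, we have $w_v\le1/8$. In particular, $e^{w_v}-1\le2w_v$.

Apply (11), Cauchy–Schwarz, (10), and $\hat c_v\le2/\underline p$:
$$\begin{aligned}
\sum_v\hat c_vx_v^*(e^{w_v}-1)
&\le\frac{\delta_j\sqrt M}4\Big(\sum_v\hat c_v^2x_v^*\Big)^{1/2}\Big(\sum_v\frac{\varphi_jx_v^*}{S_v^j}\Big)^{1/2}\\
&\le\frac{\delta_j}2\sqrt{\frac{nM\hat C}{\underline p}}\ \le\ \delta_{j+1}\hat C.
\end{aligned}\tag{12}$$
The last step uses $nM/\underline p\le C/2\le\hat C$.

Form $z^+$ from $z^*$ by replacing $x_v^*$ with $e^{w_v}x_v^*$ and moving any excess over $m/2$ to $y_v$. Then $x_v^+\ge x_v^*$. Lemma 1(ii) and (iii) give $F(z^+;\boldsymbol Q^{j+1})\ge F^*$. By (12), the estimated cost of $z^+$ is at most $(1+\delta_{j+1})\hat C$. By concavity, $z^+/(1+\delta_{j+1})$ satisfies (9) for $j+1$. This completes the induction.

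It follows from (9) and the definition of $\mathcal X_j$ that, for every $j\le J$,
$$F(z^j;\boldsymbol Q)\ge F(z^j;\boldsymbol Q^j)\ge(1-\delta_j)^2F^*\ge(1-2\delta_j)F^*.$$

**Step 4: The reward.** Since $\varphi_j\delta_j=d_j$ for $j<J$, concavity gives, on $\mathcal E$,
$$F(\bar z;\boldsymbol Q)\ge\Big(1-2\sum_j\varphi_j\delta_j\Big)F^*\ge(1-2t_J-2\varepsilon)F^*.$$

At time $t_J$, piece $v$ has at least $N+\bar x_v$ adopters. The event $\mathcal E$ depends only on the variables $G_v(i)$ and on the history up to $t_J$, so conditioning on it does not change later diffusion.

Apply Lemma 3, using $N/m\le2\varepsilon$ and $6/\sqrt N\le\varepsilon$. Together with (8), this gives
$$R\ge(1-\varepsilon)(1-t_J-3\varepsilon)(1-2t_J-2\varepsilon)(1-5\varepsilon)\,\mathrm{OPT}\ge(1-11\varepsilon-3t_J)\,\mathrm{OPT}.$$
Finally, $11\varepsilon+3t_J\le20(k+1)\varepsilon$. □

### A.3. Proofs for Section 5

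#### A.3.1. The hard instances.

Set every promotion coefficient to $p=\underline p$, and fix $u\in(0,1/2]$. Under $\mathbb P_0$, every piece has profile $q^u$. Under $\mathbb P_v$, piece $v$ has profile $1$ and the others have profile $q^u$. By (L),
$$\Delta:=\int_0^H(1-q^u)\ge\frac{uH}{2k+2}.$$

For any piece, write $Q(t)=\int_0^tq$. Since $Y(a)\le a$, the process
$$e^{-Q(t)}A(t)-p\sum_{\text{impressions at times }s\le t}e^{-Q(s)}\tag{13}$$
is a supermartingale, starting from zero before the first impression.

Give an impression of $v$ at time $s$ the *weight* $e^{-s}$, and give every other impression the weight $e^{-\Delta}$. Let $W_v$ be the expected total weight under $\mathbb P_v$, divided by $C$. By (13), the reward under $\mathbb P_v$ is at most $pCe^HW_v$.

An informed policy can spend everything on $v$ at time $0$. As $m\to\infty$, its adoption process increases to a Yule process, and its reward tends to $pCe^H$. Therefore, **any upper bound on $\min_vW_v$ that holds for every $m$ also bounds $\rho(\pi)$.** This remains true if the benchmark may promote only one piece.

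The likelihood ratio for point processes (Brémaud 1981) gives, on the history up to $t$,
$$Z_t=\frac{d\mathbb P_v}{d\mathbb P_0}=\exp\Big(\sum_{s\le t}\log\frac1{q^u(s)}-\int_0^t(1-q^u)Y(A_v)\,ds\Big),\tag{14}$$
where the sum is over indirect adoptions of $v$.

For $x\in(0,1]$, we have $x\log x-x+1\le(1-x)^2$. The Kullback–Leibler divergence up to time $t$ thus satisfies
$$D_v(t):=\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\int_0^t(1-q^u(s))^2\,\mathbb E_0A_v(s)\,ds.\tag{15}$$

#### A.3.2. The minimax rate.

**Proof of Theorem 2.** Let $\eta=\min\{1/2,(16B)^{-1/(2k+3)}\}$ and $u=\eta/H$. Let $I_v$ count the impressions of $v$ up to time $\eta$.

For $s\le\eta$, (13) gives $\mathbb E_0A_v(s)\le2p\,\mathbb E_0I_v$, and (L) gives $1-q^u(s)\le(\eta/H)^{k+1}$. By (15),
$$\frac1n\sum_vD_v(\eta)\le2B\eta^{2k+3}\le\frac18.$$
Pinsker's and Jensen's inequalities yield
$$\frac1n\sum_v\frac{\mathbb E_vI_v}C\le\frac1n+\sqrt{\frac1{2n}\sum_vD_v(\eta)}\le\frac34.\tag{16}$$
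Every impression not counted by $I_v$ has weight at most $e^{-\eta/(2k+2)}$. Hence
$$\min_vW_v\le\frac34+\frac14e^{-\eta/(2k+2)}\le1-\frac\eta{16(k+1)}.\qquad\square$$

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, define $\varepsilon_0$ by $\varepsilon_0^{2k+3}=2^{13}\kappa^2\log(2nB)/B$. Let $\varepsilon$ be the integer power of two in $[\varepsilon_0,2\varepsilon_0)$.

If $\varepsilon>1/(24(k+1))$, the claim holds for large enough $c_2$. Otherwise, $\varepsilon^{-2}\le B$ gives $\ell\le\log(2nB)$. Thus $\underline pC\ge2nM$, and Theorem 1 applies. □

**Proof of Proposition 2.** Let $\eta=\min\{1/2,(16B)^{-1/(2k+4)}\}$, and fix $m$. Let $\varphi C$ be the expected number of test impressions, which is the same in all the hard instances. There are three cases.

- *If $\varphi\ge\eta$,* take $u=1/2$, so that $\Delta\ge1/(4k+4)$. For some $v$, at least $\eta C/2$ test impressions go to other pieces in expectation. Hence $1-W_v\ge(\eta/2)(1-e^{-\Delta})\ge\eta/(16(k+1))$.

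- *If $\varphi<\eta$ and $t_1>\eta$,* then by (13), each impression after the test yields at most $pe^{H-\eta}$ expected adopters. The reward is at most $pCe^H(\varphi+(1-\varphi)e^{-\eta})\le pCe^H(1-\eta/4)$.

- *If $\varphi<\eta$ and $t_1\le\eta$,* take $u=\eta/H$. Only test impressions enter (15), so the average of $D_v(t_1)$ is at most $2\varphi B\eta^{2k+3}\le1/8$. Inequality (16) then applies to the total budget assigned to $v$. Thus $\min_vW_v\le3/4+e^{-\Delta}/4\le1-\eta/(16(k+1))$.

In each case, some hard instance has reward at most $pCe^H(1-\eta/(16(k+1)))$. Let $m\to\infty$. □

#### A.3.3. Candidate generation.

**Proof of Theorem 3(i).** Fix a power of two $\varepsilon$ with $1/(96(k+1))<\varepsilon\le1/(48(k+1))$. For a small enough $c$, Theorem 1 applies to every set of
$$n'=\min\{K,\lfloor cK^*/\log(2n)\rfloor\}\ge1$$
pieces. On such a set, Algorithm 1 earns at least half of the informed optimum for that set.

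Choose the set uniformly at random. An informed policy for the set can imitate any informed policy for the whole corpus by simulating the omitted pieces. The expected optimum for the set is therefore at least $(n'/n)\mathrm{OPT}$. Rounding down costs at most another factor of two. □

**Proof of Theorem 3(ii).** Take $u=(2k+2)\Lambda/H\le1/2$, so that $\Delta\ge\Lambda$.

Until piece $v$ is first promoted, it has no adopters, so $\mathbb P_v$ and $\mathbb P_0$ agree up to that decision. Hence
$$\frac1n\sum_vW_v\le e^{-\Lambda}+\frac1n\sum_v\mathbb P_0(v\text{ is promoted})\le e^{-\Lambda}+\frac Kn.$$

For the other bound, fix $v$ and let $\tau=\min\{\Lambda,\inf\{t:Z_t\ge2\}\}$. Let $I_v^-$ count the impressions of $v$ strictly before $\tau$. Each jump multiplies $Z$ by at most two, so $Z_\tau\le4$. Consequently,
$$\frac1n\sum_v\mathbb E_vI_v^-\le\frac4n\sum_v\mathbb E_0I_v^-\le\frac{4C}n,\qquad W_v\le e^{-\Lambda}+\frac{\mathbb E_vI_v^-}C+\mathbb E_ve^{-\tau}.\tag{17}$$
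Apply optional stopping to (13), for the policy modified to make no impressions from $\tau$ onward. This gives
$$\mathbb E_v\big[e^{-\tau}A_v(\tau-)\big]\le p\,\mathbb E_vI_v^-.\tag{18}$$

On $[0,\Lambda]$, we have $1-q^u\le g:=(2k+2)(\Lambda/H)^{k+1}\le1/2$. Set $a=(8g\Lambda)^{-2}$. We claim that
$$\mathbb P_v\big(\tau<\Lambda,\ A_v(\tau-)\le a\big)\le e^{-\Lambda}.\tag{19}$$
If $a<1$, the event is empty, since $Z$ rises only at indirect adoptions. So assume $a\ge1$, which implies $g\le1/(8\Lambda)$.

Stop $\log Z$ at time $\Lambda$ or when $A_v$ exceeds $a$, whichever comes first. For $0\le x\le1/2$, we have $-\log(1-x)\le x+x^2\le2x$. By (14), under $\mathbb P_v$ the stopped process is the sum of:

- a drift of at most $g^2a\Lambda=1/(64\Lambda)$; and
- a martingale with jumps at most $2g\le1/(4\Lambda)$ and predictable variation at most $4g^2a\Lambda=1/(16\Lambda)$.

On the event in (19), the martingale reaches $\log2-1/64>2/3$. By (5), this has probability at most
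$$\exp\Big(-\frac{4\Lambda/9}{1/8+1/9}\Big)\le e^{-\Lambda},$$
which proves (19).

Split $\mathbb E_ve^{-\tau}$ over the event $\tau=\Lambda$, the event in (19), and the event $A_v(\tau-)>a$. By (18) and (19),
$$\mathbb E_ve^{-\tau}\le2e^{-\Lambda}+\frac{p\,\mathbb E_vI_v^-}a.$$
Substituting into (17) and averaging over $v$ gives
$$\frac1n\sum_vW_v\le3e^{-\Lambda}+\frac4n+\frac{4pC}{na}=3e^{-\Lambda}+\frac{4+1024(k+1)^2\Lambda^{2k+4}K^*}n.$$

Finally, part (i) holds against the unrestricted benchmark, and part (ii) uses an informed policy that promotes one piece. Both bounds therefore hold for a benchmark limited to $K$ pieces. □
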